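\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotprod}[1]{\langle #1\rangle}
\newcommand{\SGD}{\texttt{SGD}}
\newcommand{\SPS}{\texttt{SPS*}}
\newcommand{\Scout}{\texttt{Scout}}

\title{What Is the Teacher's Loss Worth?\\ Minimax Rates for Black-Box Model Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In black-box distillation, a student sees only the loss of a teacher on the training data. This loss was introduced as a way to set a Polyak step size. We determine how much statistical information it carries. For softmax students of arbitrary dimension, the minimax excess cross-entropy after $T$ examples is, up to one logarithmic factor,
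\[
\min\big\{\sqrt{\rho},\;\; \rho+\delta+\varepsilon^{2/3}\rho^{1/3}\big\},\qquad \rho=R^2/T.
\]
Here $R$ bounds the scaled norm of the best student, $\varepsilon$ its approximation error, and $\delta$ the error of the teacher. When both errors are small, one number per example improves the rate from $1/\sqrt T$ to nearly $1/T$, as the full vector of logits does. No interpolation or strong convexity is needed. The idealized Polyak step misses this rate, and we give a single-pass method that attains it. With an exact teacher, one further loss query per example, at a token drawn from the student, replaces $\varepsilon^{2/3}\rho^{1/3}$ by $\sqrt{\varepsilon\rho}$.
\end{abstract}

\section{Introduction}

We study next-token prediction as the stochastic convex problem
\begin{equation}\label{eq:prob}
x_*\in\operatorname*{argmin}_{x\in\R^d} f(x),\qquad f(x):=\E_\xi[f_\xi(x)],\qquad f_\xi(x):=-\log p_x(y\mid c).
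\end{equation}
An example $\xi=(c,y)$ consists of a random context $c$ and a token $y\sim p(\cdot\mid c)$ from a finite vocabulary $\Y$. The student is the softmax model
\begin{equation}\label{eq:student}
p_x(y\mid c)\propto p_0(y\mid c)\,e^{\dotprod{x,\phi(c,y)}},\qquad \norm{\phi(c,y)-\phi(c,y')}\le G\quad\text{for all } c,y,y'.
\end{equation}
The features $\phi$ and the positive initial model $p_0$ are known, and the data law $p$ is arbitrary. Each $f_\xi$ is convex and $G$-Lipschitz. Throughout, $f$ is finite and attains its minimum.

\citet{gower25} analyzed the idealized stochastic Polyak method \SPS{},
\begin{equation}\label{eq:sps}
x_{t+1}=x_t-\frac{(f_t(x_t)-f_t(x_*))_+}{\norm{\nabla f_t(x_t)}^2}\,\nabla f_t(x_t),\qquad f_t:=f_{\xi_t}.
\end{equation}
They proposed to replace the unknown $f_t(x_*)$ by the loss of a pretrained teacher. This gives a form of distillation that uses neither the weights nor the logits of the teacher, and they suggested that it may be of interest in itself.

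In their theory, the benefit of the extra number is freedom from tuning. Without interpolation or strong convexity their rates are of order $1/\sqrt T$, which tuned \SGD{} reaches with no teacher. But the purpose of distillation is to learn more from each example. Can a teacher that reports only its loss do this? How does it compare with a teacher that reports its logits? And what remains when the student is too small to fit the data, or the teacher is imperfect? We answer these questions for the model~\eqref{eq:student}.

\subsection{The Value of the Teacher's Loss}

A teacher is any conditional distribution $\tau(\cdot\mid c)$. A \emph{loss-only learner} receives $T$ i.i.d.\ examples $(c_t,y_t)$ with the numbers $\ell_t:=-\log\tau(y_t\mid c_t)$, and returns some $\hat x\in\R^d$. Let
\[
K(x):=\E_c\,\KL\big(p(\cdot\mid c)\,\|\,p_x(\cdot\mid c)\big)
\]
be the reducible loss, that is, $f(x)$ minus the conditional entropy of the data. We consider all instances, in any dimension, with $|\Y|\le V$ and
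\begin{equation}\label{eq:class}
G\norm{x_*}\le R,\qquad K(x_*)\le\varepsilon,\qquad \E_c\,\KL\big(p(\cdot\mid c)\,\|\,\tau(\cdot\mid c)\big)\le\delta.
\end{equation}
If the expected loss of the teacher is at most $f(x_*)$, we may take $\delta=\varepsilon$. This covers the idealized oracle $\ell_t=f_t(x_*)$.

Let $\mathfrak M$ be the infimum over loss-only learners of the supremum over these instances of $\E[f(\hat x)-f(x_*)]$. The learner may know $R,\varepsilon,\delta$. We write $\rho:=R^2/T$, and $C$ for an absolute constant that may change from line to line.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $V\ge T\ge2$, $1\le R\le\sqrt T$ and $\varepsilon,\delta\in[0,1]$. Then
\[
\frac{\Psi}{C}\le\mathfrak M\le C\log(VT)\,\Psi,\qquad \Psi:=\min\big\{\sqrt\rho,\ \rho+\delta+\varepsilon^{2/3}\rho^{1/3}\big\}.
\]
The upper bound holds for every $V\ge2$.
\end{theorem}

For an accurate teacher, $\delta\le\rho$, there are three regimes up to logarithms. If $\varepsilon\le\rho$, the loss is as useful as the whole vector of logits. If $\rho\ll\varepsilon\ll\rho^{1/4}$, its value lies strictly between that of labels and that of exact logits. If $\varepsilon\ge\rho^{1/4}$, it adds nothing to the labels in the worst case, although exact logits still help as long as $\varepsilon\ll1$. The entropy of the data plays no role. Table~\ref{tab:rates} collects the comparisons.

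\begin{table}[t]
\centering
\caption{Worst-case excess loss with an exact teacher ($\delta=0$), up to constants and logarithms. Entries without an inequality sign have matching upper and lower bounds.}
\label{tab:rates}
\smallskip
\small
\begin{tabular}{lccl}
\toprule
Feedback & $\varepsilon=0$ & $\varepsilon\in[0,1]$ & Reference\\
\midrule
Labels only & $\sqrt\rho$ & $\sqrt\rho$ & classical; Thm.~\ref{thm:lower}(ii)\\
One loss per batch of size $b$ & $\ge\min\{\sqrt\rho,b\rho\}$ & $\ge\min\{\sqrt\rho,b\rho\}$ & Thm.~\ref{thm:lower}(iii)\\
\textbf{One loss per example} & $\rho$ & $\min\{\sqrt\rho,\ \rho+\varepsilon^{2/3}\rho^{1/3}\}$ & Thm.~\ref{thm:minimax}\\
Logits, or one further query & $\rho$ & $\le\rho+\sqrt{\varepsilon\rho}$ & Thm.~\ref{thm:lower}(i), Prop.~\ref{prop:query}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work and Contributions}

\paragraph{Stochastic Polyak steps.}
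Practical stochastic Polyak methods were developed by \citet{berrada20} and \citet{loizou21}. The idealized step was analyzed for Lipschitz losses by \citet{garrigos23}, and under local assumptions and with momentum by \citet{gower25}. \citet{orabona25} view such steps as gradient descent on a squared loss gap, and show that a wrong target value can prevent convergence. The lower bounds against which \SPS{} is measured concern general convex functions. They do not use the fact that student and teacher are normalized distributions.

\emph{Contributions.} We show that for cross-entropy the same oracle supports a nearly quadratically faster rate (Corollary~\ref{cor:default}), and that \SPS{} does not attain it (Proposition~\ref{prop:sps}).

\paragraph{Theory of distillation.}
Classical distillation fits the whole output of the teacher \citep{hinton15}. Its statistical benefit is commonly explained by variance reduction \citep{menon21,dao21,safaryan23}. \citet{morad26} show that exact class probabilities turn a realizable problem into an interpolation problem. \citet{xie26} prove that soft labels reduce the asymptotic covariance of averaged \SGD{} in generalized linear models. \citet{chen25} obtain improved coverage for autoregressive linear models from token-level logits. The rate $\rho+\sqrt{\varepsilon\rho}$ for exact logits is an instance of the optimistic rates of \citet{srebro10}. These distillation results assume the teacher's full prediction. For two tokens the loss determines that prediction, but from three tokens on it does not.

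\emph{Contributions.} We give an oracle inequality that needs only the probability of the observed token (Theorem~\ref{thm:scout}). It has no dependence on the dimension, no exponential dependence on $R$, and no assumption on likelihood ratios.

\paragraph{Samples with probabilities.}
\citet{onak18} study property testing and estimation from samples that reveal their own probability. \citet{jourdan26} obtain fast parameter estimation in certain parametric families from samples with likelihood-based quality labels. \citet{sun26} point out that matching a teacher on a recorded token need not match it on the alternatives.

\emph{Contributions.} To our knowledge, Theorem~\ref{thm:minimax} is the first dimension-free minimax characterization of distillation from this feedback. It allows both models to be misspecified. With Proposition~\ref{prop:query}, it gives a polynomial separation between losses recorded on the training data and losses queried at the student's own samples.

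\section{The Scout Method}

We first explain what makes the problem hard. Fix the context, and write $\mu[F]:=\sum_y\mu(y)F(y)$ for a signed measure $\mu$ on $\Y$. With $q=p_{x_t}$ we have $\nabla f_t(x_t)=q[\phi]-\phi(y_t)$. This vector would have mean zero if $y_t$ were drawn from $q$. So if $\tau=p$ has full support, the direction
\begin{equation}\label{eq:cv}
\Big(1-\frac{q(y_t)}{\tau(y_t)}\Big)\nabla f_t(x_t)=\big(1-e^{-(f_t(x_t)-\ell_t)}\big)\nabla f_t(x_t)
\end{equation}
is an unbiased gradient that vanishes when $q=p$. It is the gradient of a familiar estimator of the KL divergence \citep{schulman20}. To first order, its scalar factor is the loss gap of the Polyak step.

The variance of~\eqref{eq:cv} can be arbitrarily large, so we truncate $q/\tau$ at $2$ \citep{ionides08}. This discards the mass $(q-2\tau)_+$, which sits on tokens that the student overrates. Such tokens may never occur in the data, and then no teacher loss is ever reported for them. The same tokens stall \SPS{}.

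\begin{proposition}[\SPS{} is slow]\label{prop:sps}
For every $T\geq 1$ there is an instance with $d=2$, $|\Y|=3$, $\varepsilon=\delta=0$ and $R=2\log(100T)$ on which every convex combination $\hat x$ of the iterates $x_0=0,x_1,\dots,x_T$ of~\eqref{eq:sps} satisfies $\E[f(\hat x)-f(x_*)]\ge 1/(500\sqrt T)$.
\end{proposition}

The evidence against an overrated token is its absence from the labels. To collect this evidence we train a second model $z_t$, the \emph{scout}, on the labels. The scout is a poor predictor, but the noise in each of its logits is small. On tokens where scout and student agree within a factor $e^a$, the student uses the teacher's loss. On the other tokens it uses the plain gradient. Switching between estimators in this way is familiar from off-policy evaluation \citep{wang17}.

Because the softmax is nonlinear, noise would bias a scout trained by plain \SGD{}. We therefore linearize the scout around the student, following the support-point idea of \citet{bach13}. For a positive distribution $s$ and a function $\vartheta:\Y\to[-a,a]$, define
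\begin{equation}\label{eq:lin}
s_\vartheta:=\frac{s\,e^{-\vartheta}}{s[e^{-\vartheta}]},\qquad \mathcal L_s(\vartheta):=s_\vartheta\cdot\big(1+\vartheta-s_\vartheta[\vartheta]\big).
\end{equation}
For $a\le1/2$ this is a probability distribution. If $s=p_z$ and $\vartheta=\log(p_z/p_x)$, it is the first-order expansion of $z\mapsto p_z$ at $x$. Algorithm~\ref{alg:scout} clips $\vartheta$, so the expansion is only used over a short distance. One step costs $O(d|\Y|)$ operations, as does one step of \SGD{}.

\begin{algorithm}[t]
\caption{\Scout{}: distillation from the teacher's loss.}
\label{alg:scout}
\begin{algorithmic}
\STATE \textbf{Input:} even $T$, tolerance $a$, step size $\gamma$, weight decay $\lambda$. Set $x_0=z_0=0$.
\FOR{$t=0$ to $T-1$}
\STATE Receive $(c_t,y_t,\ell_t)$. Let $\phi=\phi(c_t,\cdot)$, $q=p_{x_t}(\cdot\mid c_t)$ and $s=p_{z_t}(\cdot\mid c_t)$.
\STATE Let $U=\{y:|\log(s(y)/q(y))|\le a\}$, and let $\theta$ be $\log(s/q)$ clipped to $[-a,a]$.
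\IF{$y_t\in U$ and $q(U)\ge1/2$}
\STATE $g_t=\nabla f_t(x_t)+\min\{e^{\ell_t-f_t(x_t)},2\}\,\big(\phi(y_t)-\E_q[\phi\mid U]\big)$
\ELSE
\STATE $g_t=\nabla f_t(x_t)$
\ENDIF
\STATE $h_t=\mathcal L_s(\theta)[\phi]-\phi(y_t)$
\STATE $x_{t+1}=x_t-\gamma(g_t+\lambda x_t)$, \quad $z_{t+1}=z_t-\gamma(h_t+\lambda z_t)$
\ENDFOR
\STATE \textbf{Return:} $\bar x_T=\frac2T\sum_{t=T/2}^{T-1}x_t$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Theory}

The following oracle inequality is our main technical result. Its proof is sketched in Appendix~\ref{sec:sketch} and completed in Appendix~\ref{sec:proofscout}.

\begin{theorem}[Convergence of \Scout{}]\label{thm:scout}
There is an absolute constant $a_0\in(0,1/100]$ such that the following holds. Let $T$ be even, $1/T\le a\le a_0$, $\Lambda:=\log(|\Y|T)$, and
\[
\gamma=\frac{a_0a^2}{G^2\Lambda},\qquad \lambda=\frac{4\log(1/a)}{\gamma T}.
\]
For every data law and every teacher with $\E_c\KL(p\|\tau)\le\delta$, Algorithm~\ref{alg:scout} satisfies
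\[
\E K(\bar x_T)\le(1+Ca)\min_{x\in\R^d}\Big\{K(x)+\frac\lambda2\norm{x}^2\Big\}+C\delta+\frac{C}{T^2}.
\]
\end{theorem}

We specialize it in two ways. Both corollaries assume~\eqref{eq:class}, $R\ge1$, $\varepsilon\le1$, and an even $T\ge1/a_0$. The first needs no knowledge of $R$, $\varepsilon$ or $\delta$.

\begin{corollary}[Default tolerance]\label{cor:default}
With $a=a_0$ we have $\E K(\bar x_T)\le C(\varepsilon+\delta+\Lambda\rho)$.
\end{corollary}

\begin{corollary}[Tuned tolerance]\label{cor:tuned}
With $a=\min\{a_0,(\Lambda^2\rho/\varepsilon)^{1/3}\}$ we have
\[
\E[f(\bar x_T)-f(x_*)]\le C\big(\Lambda\rho+\delta+\Lambda^{2/3}\varepsilon^{2/3}\rho^{1/3}\big).
\]
\end{corollary}

When $\varepsilon=\delta=0$, an excess loss $\kappa$ thus costs $\tilde O(R^2/\kappa)$ examples, against order $R^2/\kappa^2$ without a teacher. On the instance of Proposition~\ref{prop:sps}, \Scout{} has error $O(\log^3(T)/T)$.

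\section{Lower Bounds and Other Forms of Feedback}

We next show that every term of $\Psi$ is needed, whatever the computing power of the learner.

\begin{theorem}[Lower bounds]\label{thm:lower}
Under the conditions of Theorem~\ref{thm:minimax}, the worst-case expected excess loss is at least $1/C$ times
\begin{enumerate}
\item[(i)] $\rho$, even if the learner sees all of $\tau(\cdot\mid c_t)$ and $\varepsilon=\delta=0$;
\item[(ii)] $\min\{\sqrt\rho,\delta\}$ for loss-only learners, and $\sqrt\rho$ for learners with no teacher, even if $\varepsilon=0$;
\item[(iii)] $\min\{\sqrt\rho,\,b\rho/\log(b+1)\}$ if the examples form $T/b$ batches of size $b$ and only the average teacher loss of each batch is revealed, even if $\varepsilon=\delta=0$;
\item[(iv)] $\min\{\sqrt\rho,\,\varepsilon^{2/3}\rho^{1/3}\}$ for loss-only learners, even if $\delta=0$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) use standard constructions. Part (iii) shows that the losses should be kept per example, since averaging over large batches removes the gain.

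Part (iv) is the source of the exponent $2/3$. In each context the teacher forbids one token and is uniform on the others. Its loss is then constant, and the student must find the region of forbidden tokens from a small deficit in the label counts. A learner that may ask about tokens of its own escapes this difficulty.

\begin{proposition}[One further query]\label{prop:query}
Assume~\eqref{eq:class} with $\delta=0$. Suppose that at step $t$ the learner also obtains the teacher's loss at one token $y_t'\sim p_{x_t}(\cdot\mid c_t)$. Then there is a single-pass method with $\E[f(\hat x)-f(x_*)]\le4\rho+4\sqrt{\varepsilon\rho}$.
\end{proposition}

For example, when $\varepsilon=\rho^{1/4}$ the best rate from recorded losses is $\rho^{1/2}$, and the further query gives $\rho^{5/8}$.

\section{Limitations}

Our students have logits that are linear in the parameters. This covers frozen features and linearized networks, but not feature learning. The lower bounds are worst-case over the dimension, and a logarithmic factor separates them from the upper bounds. Unlike \SPS{}, our method needs $G$ and $T$, and the sharp rate also needs $R$ and $\varepsilon$. We have not optimized the constants or run experiments.

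\appendix

\section{Notation and Auxiliary Inequalities}

Replacing $(\phi,x)$ by $(\phi/G,Gx)$, we assume $G=1$, except in Appendix~\ref{sec:sps}. At a fixed context, every signed measure $\mu$ of total mass zero satisfies
\begin{equation}\label{eq:zeromass}
\norm{\mu[\phi]}\le\tfrac12\norm{\mu}_1,\qquad \dotprod{\mu[\phi],x-x'}=\mu[\log(p_x/p_{x'})].
\end{equation}
For distributions $P,Q$ on $\Y$, let $H^2(P,Q):=\sum_y(\sqrt P-\sqrt Q)^2$ and $J(P,Q):=\KL(P\|Q)+\KL(Q\|P)$. Recall that $H$ is a metric and that
\begin{equation}\label{eq:div}
\tfrac14\norm{P-Q}_1^2\le H^2(P,Q)\le\KL(P\|Q)\le J(P,Q)=(P-Q)[\log(P/Q)].
\end{equation}

\begin{lemma}\label{lem:aux}
Let $v=\log(P/Q)$ and $\varphi(t)=e^t-1-t$.
\begin{enumerate}
\item[(a)] Pointwise, $\max\{P,Q\}\min\{v^2,|v|\}\le2(P-Q)v$.
\item[(b)] Pointwise, $\max\{P,Q\}\min\{v^2,1\}\le16(\sqrt P-\sqrt Q)^2$.
\item[(c)] If $0\le F\le1$, then $P[F]\le2Q[F]+2H^2(P,Q)$.
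\item[(d)] For $U\subset\Y$ and $F:U\to\R$, we have $\sum_U(P-Q)F\le\KL(P\|Q)+\sum_UQ\varphi(F)$.
\end{enumerate}
Points with $P=Q=0$ are ignored.
\end{lemma}

\begin{proof}
We have $(P-Q)v=\max\{P,Q\}(1-e^{-|v|})|v|$ and $(\sqrt P-\sqrt Q)^2=\max\{P,Q\}(1-e^{-|v|/2})^2$. So (a) and (b) follow from $1-e^{-t}\ge\frac12\min\{t,1\}$ for $t\ge0$. Part (c) follows from $P\le2Q+2(\sqrt P-\sqrt Q)^2$. For (d), the Fenchel--Young inequality gives
\[
(P-Q)F\le\big(P\log(P/Q)-P+Q\big)+Q\varphi(F).
\]
The term in parentheses is nonnegative and sums over $\Y$ to $\KL(P\|Q)$.
\end{proof}

\section{Proofs for \Scout{}}

\subsection{Sketch of the Proof and Setup}\label{sec:sketch}

We split the scout as $z_t=\bar z_t+n_t$, where $n_t$ is a linear noise process used only in the analysis. Its norm may be large, but its effect on every log-probability is at most $a/2$ with high probability (Lemma~\ref{lem:noise}). The error of the denoised scout $\bar z_t$ then enters the recursion of the student with a factor $1/a$ (Lemma~\ref{lem:student}). Thanks to the linearization, the error of the student enters the recursion of $\bar z_t$ with a factor $a^2$ (Lemma~\ref{lem:scout}). The product of these factors is small, so a weighted sum of the two squared distances contracts.

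Until the end of Appendix~\ref{sec:proofscout}, the constants $C$ do not depend on $a_0$. We decrease $a_0$ finitely many times. Since $T\ge1/a\ge100$, we have $\gamma\lambda\le4\log(T)/T\le1/4$. Also $\gamma\le a_0a^2$.

Let $x_\lambda$ minimize $K(x)+\frac\lambda2\norm x^2$, and let $\mathcal K$ be the minimum value. Then $\nabla K(x_\lambda)=-\lambda x_\lambda$. By~\eqref{eq:zeromass} and~\eqref{eq:div},
\begin{equation}\label{eq:ridge}
\lambda\norm{x_\lambda}^2\le2\mathcal K,\qquad \lambda^2\norm{x_\lambda}^2=\norm{\nabla K(x_\lambda)}^2\le\min\{1,\mathcal K\}.
\end{equation}

At step $t$, all distributions and features are evaluated at $c_t$. We write $\E_y$ for the expectation over $y_t$ given $c_t$ and the past. Put $\pi=p_{x_\lambda}$, $\psi=\phi-\pi[\phi]$, $\Sigma_t=\pi[\psi\psi^\top]$ and $\chi=\mathbf 1\{p\le2\pi\}$. Split the label noise as $\phi(y_t)-p[\phi]=\zeta_t+\zeta_t'$, where
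\[
\zeta_t:=(\chi\psi)(y_t)-p[\chi\psi],\qquad \zeta_t':=((1-\chi)\psi)(y_t)-p[(1-\chi)\psi].
\]
Both parts are centered. Since $\norm\psi\le1$, the definition of $\chi$ and Lemma~\ref{lem:aux}(b) give
\begin{equation}\label{eq:zeta}
\norm{\zeta_t}\le2,\qquad \E_y[\zeta_t\zeta_t^\top]\preceq2\Sigma_t,\qquad \E_y\norm{\zeta_t'}^2\le p(\{p>2\pi\})\le C\,\KL(p\|\pi).
\end{equation}
Let $M_t:=I-\gamma(\lambda I+\Sigma_t)$, so that $0\preceq M_t\preceq I-\gamma\Sigma_t$. Define
\[
n_0=0,\qquad n_{t+1}=M_tn_t+\gamma\zeta_t,\qquad \bar z_t:=z_t-n_t.
\]
Then
\begin{equation}\label{eq:zbar}
\bar z_{t+1}=\bar z_t-\gamma(\bar h_t+\lambda\bar z_t),\qquad \bar h_t:=h_t-\Sigma_tn_t+\zeta_t.
\end{equation}

\subsection{The Noise Is Small in Every Logit}

\begin{lemma}\label{lem:noise}
Let $\mathcal G_t$ be the event that $\dotprod{n_t,\phi(c_t,y)-\phi(c_t,y')}\le a/2$ for all $y,y'\in\Y$. Then $\mathbb P(\mathcal G_t^c)\le T^{-5}$.
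\end{lemma}

\begin{proof}
Condition on all contexts. The matrices $M_i$ are then fixed, and the $\zeta_i$ are independent and centered. Fix $y,y'$, let $v_t=\phi(c_t,y)-\phi(c_t,y')$, and define $v_i=M_iv_{i+1}$ for $i<t$. Then
\[
\dotprod{v_t,n_t}=\sum_{i<t}\gamma\dotprod{v_{i+1},\zeta_i}.
\]
Since $M_i^2\preceq M_i\preceq I-\gamma\Sigma_i$, we have $\gamma v_{i+1}^\top\Sigma_iv_{i+1}\le\norm{v_{i+1}}^2-\norm{v_i}^2$. By~\eqref{eq:zeta}, each summand is at most $2\gamma$ in absolute value, and the variances sum to at most
\[
2\gamma\sum_{i<t}\big(\norm{v_{i+1}}^2-\norm{v_i}^2\big)\le2\gamma.
\]
Bernstein's inequality states that a sum of independent centered variables bounded by $B$, of total variance at most $\sigma^2$, exceeds $h>0$ with probability at most $\exp(-h^2/(2\sigma^2+2Bh/3))$. With $h=a/2$ this is at most $\exp(-a^2/(20\gamma))\le(|\Y|T)^{-5}$. A union bound over $(y,y')$ finishes the proof.
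\end{proof}

The event $\mathcal G_t$ does not depend on $y_t$. For the next two lemmas we use the notation
\[
q=p_{x_t},\quad s=p_{z_t},\quad r=p_{\bar z_t},\qquad u=\log\frac q\pi,\quad w=\log\frac r\pi,\quad \nu=\log\frac sr,
\]
\[
J_q=J(q,\pi),\qquad J_r=J(r,\pi),\qquad K_\pi=\KL(p\|\pi),\qquad K_\tau=\KL(p\|\tau).
\]
The function $\nu$ differs from $\dotprod{n_t,\phi}$ by a constant. Since $s$ and $r$ both have mass one, $\min\nu\le0\le\max\nu$. Hence
\begin{equation}\label{eq:nu}
|\nu|\le a/2\quad\text{on }\mathcal G_t.
\end{equation}
The triangle inequality for $H$ and~\eqref{eq:div} give
\begin{equation}\label{eq:tri}
H^2(q,r)\le2(J_q+J_r),\qquad H^2(p,q)+H^2(q,\tau)\le C(J_q+K_\pi+K_\tau).
\end{equation}

\subsection{One Step of the Student}

\begin{lemma}\label{lem:student}
On $\mathcal G_t$ we have
\begin{align}
\dotprod{\E_yg_t,x_t-x_\lambda}&\ge(q-p)[u]-\tfrac18J_q-C\big(aK_\pi+K_\tau+J_r/a\big),\label{eq:gbias}\\
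\E_y\norm{g_t}^2&\le C\big(K_\pi+K_\tau+(J_q+J_r)/a^2\big).\label{eq:gvar}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:nu}, $|u-w|=|\log(q/r)|$ is at most $3a/2$ on $U$ and exceeds $a/2$ outside $U$. Lemma~\ref{lem:aux}(b) and~\eqref{eq:tri} therefore give
\begin{equation}\label{eq:flag}
q(U^c)\le128(J_q+J_r)/a^2.
\end{equation}
If $q(U)<1/2$, then $\E_yg_t=(q-p)[\phi]$ and $\norm{g_t}^2\le1\le2q(U^c)$, and both claims follow. Assume now that $q(U)\ge1/2$. Let $\omega=\min\{q/\tau,2\}$ and $\phi_U=\E_q[\phi\mid U]$.

\emph{Second moment.} If $y_t\notin U$, then $\norm{g_t}\le1$. If $y_t\in U$, then
\[
g_t=(1-\omega(y_t))(\phi_U-\phi(y_t))+(q[\phi]-\phi_U),
\]
so $\norm{g_t}\le|1-\omega(y_t)|+q(U^c)$. Thus
\[
\E_y\norm{g_t}^2\le p(U^c)+2p[(1-\omega)^2]+2q(U^c).
\]
Lemma~\ref{lem:aux}(c) gives $p(U^c)\le2q(U^c)+2H^2(p,q)$ and $p[(1-\omega)^2]\le2\tau[(1-\omega)^2]+2K_\tau$. Since $|1-\omega|\le2\min\{|\log(q/\tau)|,1\}$, Lemma~\ref{lem:aux}(b) gives $\tau[(1-\omega)^2]\le64H^2(q,\tau)$. Now~\eqref{eq:gvar} follows from~\eqref{eq:tri} and~\eqref{eq:flag}.

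\emph{Bias.} Let $u_U=\E_q[u\mid U]$. Since $\sum_Uq(\phi-\phi_U)=0$, we have
\[
\dotprod{\E_yg_t,x_t-x_\lambda}=(q-p)[u]-\sum_U(q-\omega p)(u-u_U).
\]
With $m=(q-2\tau)_+$ we have $q-\omega p=m+\omega(\tau-p)$. The last sum is therefore $\mathrm I+\mathrm{II}+\mathrm{III}$, where
\[
\mathrm I=\sum_Um(u-u_U),\qquad \mathrm{II}=u_U\sum_U\omega(p-\tau),\qquad \mathrm{III}=\sum_U\omega(\tau-p)u.
\]
Let $U_1=\{y\in U:|u|\le3a\}$ and $U_2=U\setminus U_1$. On $U_2$ we have $|w|\ge|u|/2\ge a$ and $q\le2r$. By Lemma~\ref{lem:aux}(a),
\[
S:=\sum_{U_2}q|u|\le4\sum_{|w|\ge a}r|w|\le\frac4a\,r[\min\{w^2,|w|\}]\le\frac{8J_r}a.
\]
The same lemma gives $qu^2\le2(q-\pi)u$ on $U_1$. With $q(U)\ge1/2$ and Cauchy--Schwarz, we get
\[
|u_U|\le2\min\{3a,\sqrt{2J_q}\}+2S.
\]

For the first term, $m\le q$, and $\norm m_1\le q(\{q>2\tau\})\le CH^2(q,\tau)$ by Lemma~\ref{lem:aux}(b). Hence
\[
\mathrm I\le9a\norm m_1+3S\le Ca(J_q+K_\pi+K_\tau)+3S.
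\]
For the second term, $\norm{p-\tau}_1\le2\min\{1,\sqrt{K_\tau}\}$, so
\[
\mathrm{II}\le C\sqrt{K_\tau J_q}+CS\le\tfrac1{32}J_q+CK_\tau+CS.
\]
For the third term, apply Lemma~\ref{lem:aux}(d) to $p,\tau$ and $F=-\eta\omega u$, with $\eta=1/64$. This gives $\eta\,\mathrm{III}\le K_\tau+\sum_U\tau\varphi(F)$. We use $\tau\omega\le q$ and $\tau\omega^2\le2q$ in three cases.
\begin{itemize}
\item If $u\le0$, the power series of $\varphi$ gives $\varphi(F)\le\eta^2\omega^2\varphi(|u|)$, as $\eta\omega\le1$. Moreover $q\varphi(|u|)\le q|u|(e^{|u|}-1)=(q-\pi)u$. So $\tau\varphi(F)\le2\eta^2(q-\pi)u$.
\item If $u>0$ and $y\in U_1$, then $\tau\varphi(F)\le\tau F^2/2\le\eta^2qu^2\le2\eta^2(q-\pi)u$.
\item If $u>0$ and $y\in U_2$, then $\tau\varphi(F)\le\tau|F|\le\eta qu$.
\end{itemize}
Thus $\mathrm{III}\le64K_\tau+\frac1{32}J_q+S$. Add the three bounds, with $a_0$ small enough that the coefficient of $J_q$ in $\mathrm I$ is at most $1/16$. This proves~\eqref{eq:gbias}.
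\end{proof}

\subsection{One Step of the Denoised Scout}

\begin{lemma}\label{lem:scout}
On $\mathcal G_t$ we have
\begin{align}
\dotprod{\E_y\bar h_t,\bar z_t-x_\lambda}&\ge(r-p)[w]-\tfrac18J_r-Ca^2J_q,\label{eq:hbias}\\
\E_y\norm{\bar h_t}^2&\le C(K_\pi+J_q+J_r).\label{eq:hvar}
\end{align}
\end{lemma}

\begin{proof}
We have $s_\nu=r$, so $\mathcal L_s(\nu)=r+r\cdot(\nu-r[\nu])$. Also $\Sigma_tn_t=\pi[(\nu-\pi[\nu])\phi]$. Substituting in~\eqref{eq:zbar} gives
\begin{equation}\label{eq:hbar}
\bar h_t=(r-p+\Gamma)[\phi]-\zeta_t',
\end{equation}
where $\Gamma=\Gamma_1+\Gamma_2$ has mass zero, does not depend on $y_t$, and is given by
\[
\Gamma_1=\mathcal L_s(\theta)-\mathcal L_s(\nu),\qquad \Gamma_2=r\cdot(\nu-r[\nu])-\pi\cdot(\nu-\pi[\nu]).
\]
Since $\Gamma_2=(r-\pi)\cdot(\nu-\pi[\nu])+r\cdot(\pi-r)[\nu]$, the bound~\eqref{eq:nu} gives $|\Gamma_2|\le a|r-\pi|+ar\norm{r-\pi}_1$.

To bound $\Gamma_1$, let $\Delta=\theta-\nu$. The function $\theta$ is the clipped version of $\nu+\log(r/q)$, and clipping leaves $\nu$ unchanged. Hence $|\Delta|\le\min\{3a/2,|\log(r/q)|\}$. By Lemma~\ref{lem:aux}(b), $r[\Delta^2]\le16H^2(q,r)$.

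For $\alpha\in[0,1]$ let $\vartheta=\nu+\alpha\Delta$, and let a tilde denote centering under $s_\vartheta$. Then $\partial_\alpha s_\vartheta=-s_\vartheta\tilde\Delta$ and $\partial_\alpha\tilde\vartheta=\tilde\Delta+s_\vartheta[\tilde\Delta\tilde\vartheta]$. The first-order terms in~\eqref{eq:lin} cancel, leaving
\[
\partial_\alpha\mathcal L_s(\vartheta)=-s_\vartheta\cdot\big(\tilde\Delta\tilde\vartheta-s_\vartheta[\tilde\Delta\tilde\vartheta]\big).
\]
Here $|\tilde\vartheta|\le2a$, and $s_\vartheta\propto re^{-\alpha\Delta}$ gives $s_\vartheta\le e^{3a}r\le2r$. Integrating over $\alpha$ yields $|\Gamma_1|\le Car(|\Delta|+r[|\Delta|])$. Altogether,
\[
|\Gamma|\le a|r-\pi|+Car\beta,\qquad \beta:=|\Delta|+r[|\Delta|]+\norm{r-\pi}_1.
\]
We have $\beta\le4$, and $r[\beta^2]\le C(J_q+J_r)$ by~\eqref{eq:div} and~\eqref{eq:tri}. Split $\Y$ according to whether $|w|\le1$. Cauchy--Schwarz and Lemma~\ref{lem:aux}(a) give $r[\beta|w|]\le\sqrt{2J_r\,r[\beta^2]}+8J_r$. For $a_0$ small enough it follows that
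\[
|\Gamma[w]|\le CaJ_r+Ca\sqrt{J_qJ_r}\le\tfrac18J_r+Ca^2J_q.
\]
With~\eqref{eq:zeromass} and~\eqref{eq:hbar}, this proves~\eqref{eq:hbias}. Finally, $\norm\Gamma_1^2\le C(J_q+J_r)$ and $\norm{r-p}_1^2\le C(J_r+K_\pi)$. Together with~\eqref{eq:zeta} and~\eqref{eq:hbar}, these bounds prove~\eqref{eq:hvar}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scout} about the Rate of \Scout{}}\label{sec:proofscout}

We first deal with the complement of $\mathcal G_t$. We always have $\norm{g_t}\le3$, $\norm{h_t}\le1$ and $\norm{\zeta_t}\le2$. So $x_t$, $z_t$, $n_t$, $\bar z_t$ and $\bar h_t$ have norm at most $CT$. By~\eqref{eq:ridge}, $\norm{x_\lambda}\le1/\lambda\le T$. The four inequalities of Lemmas~\ref{lem:student} and~\ref{lem:scout} therefore hold outside $\mathcal G_t$ with an additive error $CT^2$. By Lemma~\ref{lem:noise}, they hold in expectation with an additive error $CT^{-3}$.

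Let $X_t=\E\norm{x_t-x_\lambda}^2$ and $Z_t=\E\norm{\bar z_t-x_\lambda}^2$. Let $A_t$ and $B_t$ be the expectations of $J_q$ and $J_r$ at step $t$. Note that $\E K_\pi\le\mathcal K$ and $\E K_\tau\le\delta$. For any fixed $x$, the optimality of $x_\lambda$ and~\eqref{eq:zeromass} give
\begin{equation}\label{eq:monotone}
\dotprod{\nabla K(x)+\lambda x,x-x_\lambda}=\E_cJ(p_x,p_{x_\lambda})+\lambda\norm{x-x_\lambda}^2.
\end{equation}
Since $c_t$ is independent of $x_t$, we have $\E(q-p)[u]=\E\dotprod{\nabla K(x_t),x_t-x_\lambda}$. Lemma~\ref{lem:student}, \eqref{eq:ridge} and~\eqref{eq:monotone} now give
\begin{align*}
\E\dotprod{g_t+\lambda x_t,x_t-x_\lambda}&\ge\tfrac78A_t+\lambda X_t-C\big(a\mathcal K+\delta+B_t/a+T^{-3}\big),\\
\E\norm{g_t+\lambda x_t}^2&\le3\lambda^2X_t+C\big(\mathcal K+\delta+(A_t+B_t)/a^2+T^{-3}\big).
\end{align*}
In the same way, Lemma~\ref{lem:scout} gives
\begin{align*}
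\E\dotprod{\bar h_t+\lambda\bar z_t,\bar z_t-x_\lambda}&\ge\tfrac78B_t+\lambda Z_t-C\big(a^2A_t+T^{-3}\big),\\
\E\norm{\bar h_t+\lambda\bar z_t}^2&\le3\lambda^2Z_t+C\big(\mathcal K+A_t+B_t+T^{-3}\big).
\end{align*}
Expand the squares in the two updates, and use $\gamma\lambda\le1/4$ and $\gamma\le a_0a^2$. For $a_0$ small enough, and a constant $C_1$ independent of $a_0$, we obtain
\begin{align*}
X_{t+1}&\le(1-\gamma\lambda)X_t-\gamma A_t+C_1\gamma\big(a\mathcal K+\delta+B_t/a+T^{-3}\big),\\
Z_{t+1}&\le(1-\gamma\lambda)Z_t-\gamma B_t+C_1\gamma\big(a^2\mathcal K+a^2A_t+T^{-3}\big).
\end{align*}
Set $W_t=X_t+(C_1/a)Z_t$, so that the terms in $B_t$ cancel. Take $a_0\le1/(2C_1^2)$ and recall that $1/a\le T$. Then
\begin{equation}\label{eq:lyap}
W_{t+1}\le(1-\gamma\lambda)W_t-\tfrac\gamma2A_t+\gamma\mathcal E,\qquad \mathcal E:=C\big(a\mathcal K+\delta+T^{-2}\big).
\end{equation}
By~\eqref{eq:ridge}, $\lambda W_0\le C\mathcal K/a$. For $t\ge T/2$ we have $(1-\gamma\lambda)^t\le a^2$, and hence $\lambda W_t\le a^2\lambda W_0+\mathcal E\le C\mathcal E$. Summing~\eqref{eq:lyap} over the second half of the run and using $4/(\gamma T)\le\lambda$ gives
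\[
\frac2T\sum_{t=T/2}^{T-1}A_t\le\frac{4W_{T/2}}{\gamma T}+2\mathcal E\le C\mathcal E.
\]
Convexity of $K+\frac\lambda2\norm\cdot^2$ and~\eqref{eq:monotone} imply $\E K(x_t)\le\mathcal K+A_t+\lambda X_t$. Averaging and applying Jensen's inequality, we conclude that $\E K(\bar x_T)\le\mathcal K+C\mathcal E$. \qed

\subsection{Proofs of the Corollaries and of the Upper Bound in Theorem~\ref{thm:minimax}}

The constant $a_0$ is now fixed. Take $x=x_*$ in Theorem~\ref{thm:scout} and use $T^{-2}\le\rho$ to get
\[
\E[f(\bar x_T)-f(x_*)]\le C\Big(a\varepsilon+\frac{\rho\Lambda\log(1/a)}{a^2}+\delta\Big).
\]
The choice $a=a_0$ gives Corollary~\ref{cor:default}.

In Corollary~\ref{cor:tuned} we have $a\ge\min\{a_0,T^{-1/3}\}\ge1/T$ and $a\varepsilon\le\Lambda^{2/3}\varepsilon^{2/3}\rho^{1/3}$. If $a=a_0$, the middle term is at most $C\Lambda\rho$. Otherwise it is at most $\rho\Lambda^2/a^2=\Lambda^{2/3}\varepsilon^{2/3}\rho^{1/3}$. This proves the corollary.

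Averaged \SGD{} with step size $\gamma$ has excess loss at most $R^2/(2\gamma T)+\gamma/2$, which equals $\sqrt\rho$ for $\gamma=R/\sqrt T$. For Theorem~\ref{thm:minimax}, run whichever method has the smaller bound, discarding one example if $T$ is odd. If $T<2/a_0$, then $\sqrt\rho\le\sqrt T\rho\le C\rho$, and \SGD{} suffices. \qed

\subsection{Proof of Proposition~\ref{prop:query} about One Further Query}

We combine the two tokens with the balance weights of \citet{veach95}. With $q=p_{x_t}$, let
\[
g_t=F(y_t)+F(y_t'),\qquad F(y):=\frac{p(y)-q(y)}{p(y)+q(y)}\,\big(q[\phi]-\phi(y)\big).
\]
This is computable from the two teacher losses. Given the context and the past, its mean is $(p+q)[F]=(q-p)[\phi]$. Its second moment is at most
\[
2\sum_y\frac{(p-q)^2}{p+q}\le4H^2(p,q)\le4\KL(p\|q).
\]
Run $x_{t+1}=x_t-\gamma g_t$ from $x_0=0$ with $\gamma\le1/4$. By convexity and $K(x_t)\le f(x_t)-f(x_*)+\varepsilon$,
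\[
\E\norm{x_{t+1}-x_*}^2\le\E\norm{x_t-x_*}^2-\gamma\E[f(x_t)-f(x_*)]+4\gamma^2\varepsilon.
\]
The average iterate thus has excess loss at most $\rho/\gamma+4\gamma\varepsilon$. Take $\gamma=\min\{\frac14,\frac12\sqrt{\rho/\varepsilon}\}$. \qed

\section{Proofs of the Lower Bounds}

\subsection{An Auxiliary Lemma}

We use an information form of the method of \citet{assouad83}.

\begin{lemma}\label{lem:assouad}
Consider a random instance that depends on a uniform $\sigma\in\{\pm1\}^k$. Let $P_+,P_-$ and $Q_j(x)$, for $j\le k$ and $x\in\R^d$, be nonrandom distributions on $\Y$, and let $\mu>0$. Suppose that
\[
f(x)-\inf f=\mu\sum_{j=1}^k\KL(P_{\sigma_j}\|Q_j(x))\qquad\text{for all }x,
\]
and that the observations $O$ have mutual information $I(\sigma;O)\le k/8$. Then every learner has expected excess loss at least $k\mu H^2(P_+,P_-)/16$.
\end{lemma}

\begin{proof}
Let $\hat\sigma_j$ be the sign for which $P_{\hat\sigma_j}$ is closest to $Q_j(\hat x)$ in the metric $H$. If $\hat\sigma_j\ne\sigma_j$, then $\KL(P_{\sigma_j}\|Q_j(\hat x))\ge H^2(P_+,P_-)/4$. Let $\kappa_j=\mathbb P(\hat\sigma_j\ne\sigma_j)$. Independence of the signs, Fano's inequality and Pinsker's inequality give
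\[
\frac k8\ge\sum_jI(\sigma_j;O)\ge\sum_j2\big(\tfrac12-\kappa_j\big)^2.
\]
By Jensen's inequality, $\frac1k\sum_j\kappa_j\ge1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and of the Lower Bound in Theorem~\ref{thm:minimax}}

\paragraph{A binary family.}
For $\alpha\in(0,1]$, let $k=\lfloor R^2/\alpha^2\rfloor\ge R^2/(2\alpha^2)$. Take $\Y=\{0,1\}$ and $p_0$ uniform. Each context $j\in\{1,\dots,k\}$ has probability $\mu\le1/k$ and features $\phi(j,y)=y\,\mathbf e_j$, where the $\mathbf e_j$ are orthonormal. Any remaining probability goes to a context with zero features.

Let $p=p_{\alpha\sigma}$, so that $x_*=\alpha\sigma$, $\norm{x_*}\le R$ and $K(x_*)=0$. The excess loss has the form required by Lemma~\ref{lem:assouad}, where $P_\pm$ is the law with log-odds $\pm\alpha$. By~\eqref{eq:div} and the bound $\KL\le\chi^2$,
\[
H^2(P_+,P_-)\ge\tanh^2(\alpha/2)\ge\alpha^2/5,\qquad \KL(P_\pm\|p_0)\le\tanh^2(\alpha/2)\le\alpha^2/4.
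\]
In particular, contexts and labels carry information at most $T\alpha^2/4$ about $\sigma$. Whenever $I(\sigma;O)\le k/8$, the excess loss is at least $k\mu\alpha^2/80$.

\paragraph{Part (i).}
Take $\tau=p$, $\alpha=1$ and $\mu=1/(8T)$. Given the contexts, the observations depend only on the signs of the visited contexts. So $I(\sigma;O)\le Tk\mu\log2\le k/8$, and the excess loss is at least $\rho/1280$.

\paragraph{Part (ii).}
Assume $\delta>0$. Take $\tau$ uniform, $\mu=1/k$ and $\alpha^2=\min\{\delta,\sqrt\rho/2\}$. The teacher has error at most $\delta$ and reveals nothing. Thus $I(\sigma;O)\le T\alpha^2/4\le R^2/(16\alpha^2)\le k/8$, and the excess loss is at least $\alpha^2/80$. Without a teacher, use $\alpha^2=\sqrt\rho/2$.

\paragraph{Part (iii).}
Take $\tau=p$, $\mu=1/k$ and $\alpha^2=\min\{\sqrt\rho/3,\ b\rho/(32\log(b+1))\}$. The teacher's loss takes only two values, so a batch average takes at most $b+1$ values. Hence
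\[
I(\sigma;O)\le\frac{T\alpha^2}4+\frac Tb\log(b+1)\le\frac{R^2}{16\alpha^2}\le\frac k8.
\]
The excess loss is again at least $\alpha^2/80$.

\paragraph{Part (iv).}
Assume $\varepsilon>0$, and let $N=\lceil\max\{2/\varepsilon,8\rho^{-1/4}\}\rceil$. Then
\[
N^{-2/3}\rho^{1/3}\ge\min\{\varepsilon^{2/3}\rho^{1/3},\sqrt\rho\}/C,
\]
so it suffices to prove a lower bound of order $N^{-2/3}\rho^{1/3}$. If $N\rho>1$, this follows from (i). Otherwise $N\le1/\rho\le T\le V$, and we set
\[
M=\lceil7(N\rho)^{-1/3}\rceil,\qquad k=\lfloor R^2M^2/4\rfloor\ge R^2M^2/8.
\]
Note that $7\le M\le8(N\rho)^{-1/3}\le N/2$.

\emph{The instance.} Take $\Y=\{1,\dots,N\}$, $p_0$ uniform, and disjoint sets $Y_+,Y_-\subset\Y$ of size $M$. The context $(j,i)$ is uniform on $\{1,\dots,k\}\times\{1,\dots,16T^2\}$. With orthonormal vectors $\mathbf e_{j,\pm}\in\R^{2k}$, let $\phi((j,i),y)=\mathbf e_{j,\pm}/\sqrt2$ for $y\in Y_\pm$, and $\phi=0$ for the other tokens. Thus $G=1$.

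Given $\sigma$, draw for each context $(j,i)$ an independent uniform \emph{forbidden token} in $Y_{\sigma_j}$. Let $p=\tau$ be uniform on the other $N-1$ tokens. Every observed teacher loss equals $\log(N-1)$, and $K(0)=\log\frac N{N-1}\le2/N\le\varepsilon$.

\emph{The best student.} Let $P_\pm$ give mass $(1-1/M)/(N-1)$ to each token of $Y_\pm$, and mass $1/(N-1)$ to every other token. The distribution $Q_j(x):=p_x(\cdot\mid(j,i))$ does not depend on $i$. It is constant on each of $Y_+$, $Y_-$ and the set of remaining tokens. These three sets have the same masses under $p(\cdot\mid(j,i))$ and $P_{\sigma_j}$. Therefore $f(x)=\frac1k\sum_jP_{\sigma_j}[-\log Q_j(x)]$. The point
\[
x_*=\sqrt2\log(1-1/M)\sum_j\mathbf e_{j,\sigma_j}
\]
satisfies $Q_j(x_*)=P_{\sigma_j}$ for all $j$. So it is a minimizer, and $\norm{x_*}^2\le4k/M^2\le R^2$. The excess loss has the form required by Lemma~\ref{lem:assouad}, with $\mu=1/k$.

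\emph{The information.} Direct computation gives
\[
H^2(P_+,P_-)=\frac{2M}{N-1}\Big(1-\sqrt{1-1/M}\Big)^2\ge\frac1{2MN},\qquad \KL(P_\pm\|P_\mp)=\frac1{N-1}\log\frac M{M-1}\le\frac4{MN}.
\]
The contexts are independent of $\sigma$, and they are all distinct with probability at least $31/32$. Given distinct contexts and $\sigma$, the labels are independent with laws $P_{\sigma_{j_t}}$. They then carry information at most $4T/(MN)$. In every case they carry at most $k\log2$. Since $M^3N\rho\ge343$,
\[
I(\sigma;O)\le\frac{4T}{MN}+\frac k{32}\le\frac{4R^2M^2}{343}+\frac k{32}\le\Big(\frac{32}{343}+\frac1{32}\Big)k\le\frac k8.
\]
Lemma~\ref{lem:assouad} gives an excess loss of at least $1/(32MN)\ge N^{-2/3}\rho^{1/3}/256$. This proves (iv).

Finally, the largest of $\rho$, $\min\{\sqrt\rho,\delta\}$ and $\min\{\sqrt\rho,\varepsilon^{2/3}\rho^{1/3}\}$ is at least $\Psi/3$. This proves the lower bound in Theorem~\ref{thm:minimax}. \qed

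\subsection{Proof of Proposition~\ref{prop:sps} about the Rate of \SPS{}}\label{sec:sps}

Take one context, $p_0\propto(1,1,1/50)$, and the features $(1,0)$, $(-1,0)$ and $(0,1)$, so that $G=2$. For $x=(s,v)$ put $\eta=e^v/100$. Then $p_x\propto(e^s,e^{-s},2\eta)$. Let $p=\tau=p_{x_*}$ with $x_*=(0,-\log(100T))$. Since $p(3)\le10^{-4}/T$, token $3$ is never drawn with probability at least $1-10^{-4}$. We work on this event.

We show by induction that $|s|\le2\eta$ and $\eta\le1/100$ at every iterate. This holds at $x_0=0$. By symmetry, consider a nonzero step on token $1$. The loss gap is at most
\[
\log(\cosh s+\eta)-s\le s^2+\eta-s\le1.04\eta-s\le3.04\eta.
\]
The gradient is $(-m,m')$, where $m=1-\frac{\sinh s}{\cosh s+\eta}\ge0.98$ and $m'=\frac\eta{\cosh s+\eta}\in[0,\eta]$. The step therefore increases $s$ by some
\[
0\le\Delta\le(1.04\eta-s)/0.98\le3.11\eta,
\]
and decreases $v$ by $\Delta m'/m\le1.03\Delta\eta\le4\eta^2$. The new values satisfy $0.99\eta\le\eta^+\le\eta$ and
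\[
s^+\le1.11\eta\le2\eta^+,\qquad s^++2\eta^+\ge s+2\eta+\Delta(1-2.06\eta^2)\ge0.
\]
This completes the induction.

The same bounds give $(\eta^+)^{-2}\le\eta^{-2}e^{8\eta^2}\le\eta^{-2}+9$. Hence all iterates up to time $T$ satisfy $|s|\le0.02$ and $1/(101\sqrt T)\le\eta\le1/100$. These conditions define a box in $(s,v)$, so they also hold at $\hat x$. It follows that $p_{\hat x}(3)\ge1/(103\sqrt T)\ge4p(3)$, and
\[
f(\hat x)-f(x_*)\ge H^2(p,p_{\hat x})\ge\frac{p_{\hat x}(3)}4\ge\frac1{412\sqrt T}.
\]
Taking expectations proves the claim. \qed

\end{document}
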